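\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{The exact worst-case quality of local equilibria
under bounded complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valuation is $a$-submodular if enlarging a bundle never multiplies the
marginal value of an item by more than $a$. Lehmann showed that a discrete
exchange economy with such valuations has a local equilibrium of quality
$(1,\frac1a)$, found by greedy allocation, and a strong local equilibrium of
quality $(\frac1a,\frac1a)$, found by bilateral trades. We prove that both
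guarantees are exactly optimal in the worst case, for every $a>1$.
For every $\delta>0$ and every sufficiently large number of agents, we construct
an economy of identical $a$-submodular agents, with very many items, in which
every $(r,s)$-local equilibrium has $rs\le(1+\delta)/a$. The common valuation
is subadditive and the integrality gap is at most $1+\delta$. The construction
rests on digraphs obtained from a theorem of Haight in additive number theory.
We also construct an economy of two identical $a$-submodular agents in which
every strong $(r,s)$-local equilibrium has $rs\le(1+\delta)/a^2$. Finally, the
$(1+a^2)$-approximation of social welfare by local optima is tight.

Keywords: indivisible goods; local equilibria; bounded complementarity;
nonexistence of equilibria
\end{abstract}

\section{Background} \label{sec:background}
Item prices that support an allocation of indivisible goods are hard to come by.
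Walrasian prices exist when all valuations are gross substitutes~\cite{KC}, and
no larger class containing the unit-demand valuations guarantees
them~\cite{GS}. Fu, Kleinberg and Lavi~\cite{FKL} therefore asked for less. In
their conditional equilibria each agent can afford his bundle and does not want
to add to it. Such equilibria exist in all submodular economies, but
complementarities can destroy them.

Lehmann~\cite{Leh} turned the existence question into a quantitative one. His
local equilibria satisfy the two conditions of~\cite{FKL} up to factors $r$ and
$s$, and one asks how large these factors can be made. He measured
complementarity by the parameter $a$ of Lehmann, Lehmann and Nisan~\cite{LLN}
and analyzed two simple processes. Allocating the items greedily gives $rs=1/a$.
Trading single items until no trade is profitable gives $rs=1/a^2$, with the
additional property that no agent wants to return a part of his bundle. Related
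relaxations of Walrasian equilibrium are the endowment equilibria of Babaioff,
Dobzinski and Oren~\cite{BDO} and of Ezra, Feldman and Friedler~\cite{EFF}, and
the two-price equilibria of Feldman, Shabtai and Wolfenfeld~\cite{FSW}.

Both of Lehmann's processes look at one item at a time. One would expect that an
allocation chosen with full knowledge of the valuations can be supported much
better. The negative results in these papers do not decide the matter. The
examples of~\cite{Leh} either concern one particular allocation or have
unbounded complementarity, and the lower bound of~\cite{EFF} for subadditive
agents is expressed in terms of the number of items. There is also a general
obstruction: by the first local welfare theorem of~\cite{Leh}, an $(r,s)$-local
equilibrium can exist only if the integrality gap is at most $1+\frac1{rs}$.
This says nothing about economies whose gap is close to $1$.

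\section{This paper} \label{sec:this}
We determine the quality that the best equilibrium of an $a$-submodular economy
is guaranteed to have. Rescaling prices trades $r$ against $s$, so the quantity
of interest is the product $rs$. For every $a>1$ the best guarantee is
\[
\frac1a \ \text{ for local equilibria,}\qquad
\frac1{a^2} \ \text{ for strong local equilibria.}
\]
Thus, in the worst case, no allocation is better supported than a greedy one,
and no allocation is better supported in the strong sense than an arbitrary
outcome of bilateral trading.

The first result, Theorem~\ref{the:main}, is the main one. It holds in economies
that look very favorable. The agents are identical and may be as numerous as one
wishes. Their valuation is subadditive and uniformly close to a substitutes
valuation, the integrality gap is almost $1$, and equal division at a uniform
price gives each agent almost his best possible utility. So neither a small
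integrality gap nor a large population improves the guarantee. That small
perturbations of substitutes valuations can make welfare maximization hard for
value-query algorithms was shown by Roughgarden, Talgam-Cohen and
Vondr\'ak~\cite{RTV}. Here a nearly optimal allocation is evident, and it is the
supporting prices that do not exist. Our economies have an extremely large
number of items, which we have not tried to reduce.

The idea is to add to a concave valuation a tiny bonus for acquiring a large
share of certain thin sets of items, called rows. Such an acquisition damages
the agents from whom the items are taken. They can repair the damage by
acquiring a \emph{later} row, and every item they use for this has almost the
largest marginal value that $a$-submodularity allows. The latest acquisitions
leave some damage unrepaired, so some agent is always eager to buy. He has so
many alternative rows that deterring him is expensive.

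The argument needs an order in which the rows in use have a latest member and
yet a still later row is always available. No finite linear order will do. We
use instead the finite digraphs that Anbalagan, Huang, Lovett, Norin, Vetta and
Wu~\cite{AHLNVW} derived from a theorem of Haight~\cite{Haight}, in order to
show that well-supported Nash equilibria of bimatrix games need large supports.

The second result, Theorem~\ref{the:strong}, uses a different and elementary
construction with two agents. We also answer three questions of~\cite{Leh} on
the social value of local optima.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:defs} gives the definitions and the known guarantees.
Section~\ref{sec:rows} introduces the items and the rows of the main
construction, and Section~\ref{sec:bonus} introduces the bonus.
Section~\ref{sec:main} proves the main theorem and applies it to second-price
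auctions. Section~\ref{sec:strong} treats strong local equilibria and
Section~\ref{sec:optima} treats local optima. Open questions and a conclusion
follow. Appendix~\ref{sec:technical} contains the routine estimates on the main
valuation.

\section{Economies, local equilibria and bounded complementarity}
\label{sec:defs}
An economy consists of a set $X$ of $m$ items and of $n$ agents with monotone
valuations $v_i:2^X\to\mathbb{R}_+$, $v_i(\emptyset)=0$. We write
$v(A\mid S)=v(S\cup A)-v(S)$, $p(A)=\sum_{j\in A}p_j$ and $t_+=\max(t,0)$. An
allocation is a list of disjoint bundles $S_1,\dots,S_n$, and its value is
$\sum_i v_i(S_i)$. The largest such value is $M$. A fractional allocation puts
nonnegative weights on pairs $(i,S)$, with total weight at most $1$ on each agent
and on each item. The largest weighted value is $M_F$, and $M_F/M$ is the
integrality gap.

\begin{definition}[\cite{LLN}]
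A valuation $v$ is \emph{$a$-submodular} if $v(j\mid T)\le a\,v(j\mid S)$
whenever $S\subseteq T$ and $j\notin T$. An economy is $a$-submodular if all its
valuations are.
\end{definition}

\begin{definition}[\cite{Leh}]
An allocation and nonnegative prices $p$ form an \emph{$(r,s)$-local
equilibrium} if unallocated items have price $0$ and, for each agent $i$,
\[
v_i(S_i)\ge r\,p(S_i)\qquad\text{and}\qquad
s\,v_i(A\mid S_i)\le p(A)\ \text{ for all } A\subseteq X- S_i .
\]
It is \emph{strong} if also $v_i(A\mid S_i-A)\ge r\,p(A)$ for all $i$ and all
$A\subseteq S_i$.
\end{definition}

In~\cite{Leh} the last inequality is printed with $s$ in place of $r$. The strong
equilibria constructed there have $r=s$, and then the two readings agree.

If $r,s>0$ we call $C=1/(rs)$ the \emph{markup} of the equilibrium. After
dividing all prices by $s$, the conditions become
\begin{align}
v_i(A\mid S_i)&\le p(A) &&(A\subseteq X-S_i), \label{eq:out}\\
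p(S_i)&\le C\,v_i(S_i), \label{eq:ir}
\end{align}
and, for a strong equilibrium,
\begin{equation} \label{eq:sir}
p(A)\le C\,v_i(A\mid S_i-A)\qquad(A\subseteq S_i).
\end{equation}
We shall use this normalization in all proofs.

A \emph{local optimum} is an allocation of all the items whose value cannot be
increased by moving one item to another agent. The known guarantees are the
following.

\begin{theorem}[{\cite[Theorems 3 and 4]{Leh}}] \label{the:known}
In an $a$-submodular economy, giving the items one at a time to an agent of
highest current marginal value yields, with suitable prices, a
$(1,\frac1a)$-local equilibrium. Every local optimum is, with suitable prices, a
strong $(\frac1a,\frac1a)$-local equilibrium, and has value at least
$M_F/(1+a^2)$.
\end{theorem}

We need one more notion from~\cite{Leh}. An allocation and prices form a
\emph{$q$-quasi-Walrasian equilibrium} if unallocated items have price $0$ and
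$v_i(S_i)-p(S_i)\ge q\,(v_i(A)-p(A))$ for all $i$ and all $A\subseteq X$.

\section{Items and rows} \label{sec:rows}
The only outside result used in our constructions is the following one.

\begin{theorem}[{\cite[Theorem 4.4]{AHLNVW}}] \label{the:haight}
For every positive integer $t$ there is a finite digraph with no directed cycle
of length at most $t$ (in particular, no loop) such that, for every set $Z$ of
at most $t$ vertices, some vertex has an arc to each vertex of $Z$.
\end{theorem}

Fix $a>1$. Take $0<\eps\le\frac1{10}$ so small that
$c=a\frac{1-\eps}{1+\eps}$ exceeds $1$. Define $\gamma$ and $\theta_0$ by
\[
(1+\eps)^\gamma=\frac4\eps,\qquad \theta_0=\eps\,(2a)^{-\gamma}.
\]
Let the number of agents be any integer $n\ge4(2a)^{1/\eps}/\theta_0$, and put
\[
L=\lceil 2n/\theta_0\rceil,\qquad K=\lceil 2L/\theta_0\rceil .
\]
For $0\le\sigma\le1$ let
\[
\mu(\sigma)=(1+n\sigma)^{-\eps},\qquad
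g(\sigma)=\int_0^\sigma\mu(\tau)\,d\tau,\qquad
\theta(\sigma)=\eps\,\mu(\sigma)^\gamma .
\]
An agent who holds a fraction $\sigma$ of the items is said to have
\emph{level} $\mu(\sigma)$ and \emph{threshold} $\theta(\sigma)$. Both decrease
with $\sigma$. The level decreases so slowly that average and marginal values
almost agree:
\begin{equation} \label{eq:avg}
g(\sigma)=\frac{(1+n\sigma)\mu(\sigma)-1}{n(1-\eps)}
\le\frac{\sigma\mu(\sigma)}{1-\eps}.
\end{equation}

The last parameter is a sufficiently large multiple $D$ of $n$. Put $w=1/D$. We
require $3L^2w\le\theta_0$, and a few further conditions of the form ``$w$ is
small enough'' will appear. \emph{All constants hidden in $O(\cdot)$ depend on
$a$, $\eps$ and $n$ only.}

Let $V$ be the vertex set of a digraph given by Theorem~\ref{the:haight} for
$t=nD^3$. The set of items is $X=\{1,\dots,D\}^V$, and $\lambda(S)=|S|/m$. A
\emph{row at $b\in V$} is the set of all items having a given value in
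coordinate $b$. The $D$ rows at $b$ partition $X$ and have measure $w$ each. Two
rows at different vertices meet in a set of measure $w^2$. A row at $b'$ is
\emph{later} than a row at $b$ if there is an arc from $b'$ to $b$. This relation
need not be transitive.

The \emph{share} of a bundle $S$ in a row $\rho$ is $\lambda(S\cap\rho)/w$. Let
$Z(S)$ be the set of vertices at which there is a row in which the share of $S$
differs from $\lambda(S)$ by more than $w$. Its size is bounded independently
of $V$.

\begin{lemma} \label{le:bessel}
For every bundle $S$, $|Z(S)|\le D^3$.
\end{lemma}
\begin{proof}
Choose one such row $\rho_b$ for each $b\in Z(S)$. The functions
$\mathbf 1_{\rho_b}-w$ are pairwise orthogonal with respect to $\lambda$ and
have squared norm at most $w$. Their inner products with $\mathbf 1_S$ exceed
$w^2$ in absolute value. Bessel's inequality gives
$|Z(S)|\,w^3\le\lambda(S)\le1$.
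\end{proof}

\section{The bonus} \label{sec:bonus}
The bonus of a bundle is the value of a game with two moves. Put $H=2Lw$. For a
set $\cR$ of rows let $U(\cR)$ be their union.

\begin{definition} \label{def:bonus}
A \emph{challenge} is either a set $\cQ$ of at most $L$ rows or the symbol $*$.
A \emph{reply} to $\cQ$ is a set $\cR$ of at most $K$ rows, each of which is
later than some row of $\cQ$. A reply to $*$ is any set $\cR$ of at most $K$
rows. For a bundle $S$ with $\sigma=\lambda(S)$ the \emph{scores} are
\begin{align*}
F(S;\cQ,\cR)&=H+\lambda\bigl(S\cap U(\cQ\cup\cR)\bigr)
-w\sigma|\cQ|-w\theta(\sigma)|\cR|,\\
F(S;*,\cR)&=\lambda\bigl(S\cap U(\cR)\bigr)-w\theta(\sigma)|\cR| .
\end{align*}
The \emph{bonus} $h(S)$ is the minimum over all challenges of the maximum score
of a reply. The bundle $S$ is \emph{deficient} if $h(S)\le H-w$.
\end{definition}

A challenge $\cQ$ exhibits rows in which $S$ has less than its proportional
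share. A reply offsets the shortfall by later rows in which the share is above
the threshold. The challenge $*$ ensures that a bundle with no such rows gets no
bonus.

The empty reply is always allowed and always has a nonnegative score. It is the
only reply to the empty challenge, and there it scores $H$. No reply to $*$ has a
positive score for the empty bundle. Hence
\begin{equation} \label{eq:range}
0\le h(S)\le H,\qquad h(\emptyset)=0 .
\end{equation}

The first property of the bonus is that a deficient bundle can be improved, at
nearly the full rate, in many disjoint ways.

\begin{lemma} \label{le:improve}
Let $S$ be deficient, let $\sigma=\lambda(S)$, and suppose
$\theta(\sigma)\ge\theta_0$. There is a vertex $b$ such that for every row
$\rho$ at $b$ and every $A\subseteq\rho-S$,
\[
h(S\cup A)\ge h(S)+\lambda(A)-3w\theta(\sigma).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{le:bessel} and the choice of the digraph, some vertex $b$ has an
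arc to every vertex of $Z(S)$. Take $\rho$ and $A$ as in the statement and put
$S'=S\cup A$, so that $\sigma\le\lambda(S')\le\sigma+w$. We give a reply for $S'$
to each challenge.

Suppose first that the challenge is $*$ or contains a row at a vertex of $Z(S)$.
Then $\rho$ may be used in a reply. Write $F(\cR)$ for the score of $S$ against
this challenge, and let $\cR$ be a best reply for $S$, so $F(\cR)\ge h(S)$. We
claim that some reply $\cR'$ has fewer than $K$ rows and satisfies
$F(\cR')\ge h(S)-H/K$. This is clear if $|\cR|<K$. If $|\cR|=K$, consider for
each $\rho'\in\cR$ the part of $S$ that becomes uncovered when $\rho'$ is
deleted. These parts are disjoint and are not covered by the challenge, so
\[
\sum_{\rho'\in\cR}\bigl(F(\cR)-F(\cR-\rho')\bigr)\le F(\cR)-F(\emptyset)
\le F(\cR).
\]
Some deletion therefore leaves a score of at least
$(1-\frac1K)F(\cR)\ge h(S)-H/K$, as claimed.

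Now use the reply $\cR'\cup\{\rho\}$ for $S'$ and compare its score with
$F(\cR')$. The covered measure has grown by at least $\lambda(A)$. The charge for
the rows of the challenge has grown by at most $Lw^2$. Since $\theta$ is
decreasing, the charge for the rows of the reply has grown by at most
$w\theta(\sigma)$. As $H/K\le w\theta_0$ and $Lw^2\le w\theta_0$, the score is at
least $h(S)+\lambda(A)-3w\theta(\sigma)$.

Suppose next that the challenge $\cQ$ has no row at a vertex of $Z(S)$. Then $S$
has a share of at least $\sigma-w$ in each of its rows. Distinct rows overlap in
measure at most $w^2$, so
\[
\lambda\bigl(S'\cap U(\cQ)\bigr)\ge w(\sigma-w)|\cQ|-L^2w^2 .
\]
The empty reply thus gives $S'$ a score of at least
$H-3L^2w^2\ge H-w\theta_0$. This suffices, because $S$ is deficient and
$\lambda(A)\le w$.
\end{proof}

The second property is that a group of small agents who together hold almost
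everything cannot all escape deficiency.

\begin{lemma} \label{le:conflict}
Let $G$ be a nonempty set of at most $n$ agents holding disjoint bundles $S_i$.
Put $\sigma_i=\lambda(S_i)$ and $\theta_i=\theta(\sigma_i)$. Suppose that for
some $\theta_*\ge\theta_0$,
\[
\theta_i\ge\theta_* \ \text{ and } \ \sigma_i\le\frac{\theta_*}4
\ \text{ for all } i\in G,
\qquad \sum_{i\in G}\sigma_i\ge1-\frac{\theta_*}4 .
\]
Then $S_i$ is deficient for some $i\in G$.
\end{lemma}
\begin{proof}
Let $y_{i\rho}$ be the share of $S_i$ in $\rho$. Say that $i\in G$ \emph{claims}
$\rho$ if $y_{i\rho}>\theta_i$. Bounding the measure of a union by the sum of the
measures, and dropping nonpositive terms, we get
\begin{equation} \label{eq:union}
\frac{F(S_i;\cQ,\cR)}w\le 2L+\sum_{\rho\in\cQ}(y_{i\rho}-\sigma_i)
+\sum_{\substack{\rho\in\cR\\ i\text{ claims }\rho}}(y_{i\rho}-\theta_i).
\end{equation}
For the challenge $*$ the same bound holds with the last sum alone. So if fewer
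than $L$ rows are claimed in all, then $h(S_i)\le Lw\le H-w$ for every $i\in G$,
and we are done.

Suppose that at least $L$ rows are claimed. If $i$ claims $\rho$, then
$y_{i\rho}-\sigma_i>\frac34\theta_0>w$, so $\rho$ is at a vertex of $Z(S_i)$. By
Lemma~\ref{le:bessel} the claimed rows occupy at most $nD^3=t$ vertices. These
vertices induce an acyclic digraph. We can therefore list the claimed rows so
that $\rho'$ comes after $\rho$ whenever $\rho'$ is later than $\rho$.

Let $\cL$ consist of the last $L$ rows in the list, and let $\cL_i$ consist of
the rows of $\cL$ claimed by $i$. Present agent $i$ with the challenge
$\cL-\cL_i$. Any row that he claims and that may appear in a reply belongs to
$\cL_i$. By~\eqref{eq:union},
\[
\frac{h(S_i)-H}w\le\sum_{\rho\in\cL}(y_{i\rho}-\sigma_i)
-|\cL_i|\,(\theta_i-\sigma_i).
\]
Sum over $i\in G$. For each row, $\sum_i y_{i\rho}\le1$, so
$\sum_i(y_{i\rho}-\sigma_i)\le\theta_*/4$. Also $\sum_i|\cL_i|\ge L$ and
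$\theta_i-\sigma_i\ge3\theta_*/4$. Hence
\[
\sum_{i\in G}\frac{h(S_i)-H}w\le-\frac{L\theta_*}2\le-n,
\]
and one of the at most $n$ terms is at most $-1$.
\end{proof}

\section{The greedy guarantee is optimal} \label{sec:main}
All $n$ agents have the valuation defined by $v(\emptyset)=0$ and
\begin{equation} \label{eq:v}
v(S)=g(\sigma)+(c-1)\,\mu(\sigma)\,h(S)+cH,
\qquad S\neq\emptyset,\quad \sigma=\lambda(S).
\end{equation}
The term $cH$ only serves to make $v$ subadditive. The next lemma is proved in
Appendix~\ref{sec:technical}.

\begin{lemma} \label{le:v}
If $w$ is small enough, then $v$ is monotone, subadditive and $a$-submodular.
For every bundle $S$, with $\sigma=\lambda(S)$, and every $j\notin S$,
\begin{equation} \label{eq:vbounds}
g(\sigma)\le v(S)\le g(\sigma)+2cH,\qquad
v(j\mid S)\ge(1-\eps)\mu(\sigma)/m .
\end{equation}
\end{lemma}

One difficulty remains. An allocation could try to leave all the damage to a few
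agents with large bundles, whose low level makes them cheap to deter. The
dependence of the threshold on the level rules this out: a group large enough to
absorb the damage done by agents of higher level is also large enough for its
members to compete with each other.

\begin{theorem} \label{the:main}
Let $a>1$ and $0<\delta<1$. For every sufficiently large $n$ there is an economy
of $n$ agents with a common $a$-submodular and subadditive valuation in which
every $(r,s)$-local equilibrium satisfies
\[
rs\le\frac{1+\delta}a .
\]
Moreover, the valuation differs from a substitutes valuation by at most
$\delta M/n$ on each bundle, the integrality gap is at most $1+\delta$, and the
economy has a $(1-\delta)$-quasi-Walrasian equilibrium.
\end{theorem}
\begin{proof}
We use the economy just defined, with $\eps$ so small that also
$(1-9\eps)^{-1}\le1+\delta$. The bound is trivial when $rs=0$. Consider a local
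equilibrium with markup $C$. We prove $C\ge(1-9\eps)a$, and for this we may
assume $C\le a$.

All marginal values are positive, so by~\eqref{eq:out} every item is allocated.
Write $\sigma_i=\lambda(S_i)$, $\mu_i=\mu(\sigma_i)$ and
$\theta_i=\theta(\sigma_i)$. By \eqref{eq:ir}, \eqref{eq:avg}
and~\eqref{eq:vbounds},
\begin{equation} \label{eq:budget}
p(S_k)\le \frac{C\,\sigma_k\mu_k}{1-\eps}+O(w)\qquad\text{for every agent }k.
\end{equation}

\emph{Step 1: all agents are small.}
An agent with $\sigma_i\le1/n$ has level at least $2^{-\eps}\ge1-\eps$, and there
is at least one such agent. Let $k$ be an agent with $\sigma_k>1/n$. By
\eqref{eq:out} and~\eqref{eq:vbounds}, each item of $S_k$ costs at least
$(1-\eps)^2/m$. Dividing~\eqref{eq:budget} by $\sigma_k>1/n$, we obtain
$\mu_k\ge(1-\eps)^3/a-O(w)$. Thus, for small $w$, every agent $k$ has
$\mu_k\ge\frac1{2a}$. Consequently
\begin{equation} \label{eq:small}
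\theta_k\ge\theta_0,\qquad
\sigma_k\le\frac{(2a)^{1/\eps}}n\le\frac{\theta_0}4 .
\end{equation}

\emph{Step 2: a deficient agent with many rivals.}
Let $P_i$ be the total measure held by the agents of level at most
$(1+\eps)\mu_i$, including $i$. Call $i$ \emph{isolated} if $P_i<\theta_i/\eps$.
We claim that some agent who is not isolated has a deficient bundle.

If no agent is isolated, apply Lemma~\ref{le:conflict} to the set of all agents
with $\theta_*=\theta_0$. Otherwise let $l$ be an isolated agent of highest
level, and put
\[
G=\{k:\mu_k>(1+\eps)\mu_l\},\qquad \theta_*=4\theta_l/\eps\ge\theta_0 .
\]
The agents outside $G$ hold measure $P_l<\theta_l/\eps=\theta_*/4$. Since
$\theta_l\le\eps$, this is less than $1$, so $G$ is nonempty. Every $k\in G$ has
$\theta_k\ge(1+\eps)^\gamma\theta_l=\theta_*$, and $\sigma_k\le\theta_*/4$
by~\eqref{eq:small}. Lemma~\ref{le:conflict} gives a member of $G$ with a
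deficient bundle. No member of $G$ is isolated, by the choice of $l$. This proves
the claim.

\emph{Step 3: the cost of deterring him.}
Let $i$ be such an agent. Let $Y$ be the union of the bundles of the agents
$k\ne i$ of level at most $(1+\eps)\mu_i$. By~\eqref{eq:small},
\begin{equation} \label{eq:Y}
\lambda(Y)=P_i-\sigma_i\ge\frac{3\theta_i}{4\eps}\ge\theta_0 .
\end{equation}
Take the vertex $b$ that Lemma~\ref{le:improve} gives for $S_i$. Let $\rho$ be a
row at $b$ and $A=\rho\cap Y$. Adding $A$ to $S_i$ changes the level by $O(w)$,
and both $\lambda(A)$ and all values of $h$ are $O(w)$. So~\eqref{eq:v} and
Lemma~\ref{le:improve} give
\begin{align*}
v(A\mid S_i)&\ge\mu_i\lambda(A)+(c-1)\mu_i\bigl(h(S_i\cup A)-h(S_i)\bigr)
-O(w^2)\\
&\ge c\mu_i\bigl(\lambda(A)-3w\theta_i\bigr)-O(w^2).
\end{align*}
The $1/w$ rows at $b$ partition $X$. Summing~\eqref{eq:out} over them and
using~\eqref{eq:Y},
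\[
p(Y)\ge c\mu_i\bigl(\lambda(Y)-3\theta_i\bigr)-O(w)
\ge(1-4\eps)\,c\,\mu_i\lambda(Y)-O(w).
\]
Summing~\eqref{eq:budget} over the owners of $Y$ gives, on the other hand,
\[
p(Y)\le C\,\frac{1+\eps}{1-\eps}\,\mu_i\lambda(Y)+O(w).
\]
Since $\mu_i\lambda(Y)\ge\theta_0/(2a)$, a bound that does not depend on $w$, we
conclude for small $w$ that
\[
C\ge(1-5\eps)\,c\,\frac{1-\eps}{1+\eps}\ge(1-5\eps)(1-2\eps)^2a
\ge(1-9\eps)a .
\]

\emph{The additional properties.}
The valuation $S\mapsto g(\lambda(S))$ is a concave function of $|S|$ and hence
a substitutes valuation~\cite{LLN}. As $n$ divides $m$, the items can be divided
equally, so $M\ge n\,g(1/n)$. By~\eqref{eq:vbounds}, $v$ differs from this
valuation by at most $2cH=O(w)$, which is at most $\delta M/n$ for small $w$.

Now give each item the price $\mu(1/n)/m$, and put $u=g(1/n)-\mu(1/n)/n$. This
number is positive and does not depend on $w$. Under equal division each agent
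has utility at least $u$. By the concavity of $g$, no bundle gives utility more
than $u+2cH$. For small $w$ this is a $(1-\delta)$-quasi-Walrasian equilibrium.
The same bound on utilities shows that
\[
M_F\le n(u+2cH)+p(X)=n\,g(1/n)+2cHn\le(1+\delta)M . \qedhere
\]
\end{proof}

The last appendix of~\cite{Leh} states that a $q$-quasi-Walrasian equilibrium is
a $(q,q)$-local equilibrium. Theorem~\ref{the:main} shows that this fails for
$q<1$ close to $1$. The argument given there cancels the agent's current utility
from both sides of an inequality, although on one side it is multiplied by $q$.
Theorem~\ref{the:known} does not depend on that statement.

The correspondence between conditional equilibria and auctions found
in~\cite{FKL} gives the theorem a strategic meaning. Suppose that the items are
sold by simultaneous second-price auctions. Say that bids have
\emph{overbidding factor} at most $C$ if each agent's winning bids add up to at
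most $C$ times the value of the bundle he wins.

\begin{corollary} \label{co:auction}
Let $a>1$. With $a$-submodular bidders and suitable tie-breaking there is always
a pure Nash equilibrium with overbidding factor at most $a$. No smaller factor
can be guaranteed, even for identical subadditive bidders.
\end{corollary}
\begin{proof}
Take the greedy equilibrium of Theorem~\ref{the:known}, normalized as in
\eqref{eq:out} and~\eqref{eq:ir} with $C=a$. Let each agent bid $p_j$ on his own
items and $0$ on the others, and break ties in favor of the owner. Agent $i$ then
pays nothing. A deviation that wins $T$ gives him at most
$v_i(S_i\cup T)-p(T-S_i)\le v_i(S_i)$.

Conversely, in a pure Nash equilibrium with overbidding factor at most $C$, let
$p_j$ be the highest bid on $j$. An agent can add any set $A$ to his bundle at an
extra cost of $p(A)$, so \eqref{eq:out} holds, and \eqref{eq:ir} holds by
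assumption. In the economy of Theorem~\ref{the:main} this forces
$C\ge a/(1+\delta)$.
\end{proof}

\section{Strong local equilibria} \label{sec:strong}
The strong guarantee of Theorem~\ref{the:known} loses a factor $a$ twice. An
outsider may value a set at $a$ times the sum of the marginal values of its
items, and the owner may value a set at only $1/a$ times that sum. We now force
both losses to occur together. The notation of
Sections~\ref{sec:rows}--\ref{sec:main} is not used here.

Fix $1<c<a$, and $\eps>0$ such that $a(1-2\eps)\ge c$ and
$\frac1c-\eps\ge\frac1a$. Choose positive integers $\ell$, then
$y\ge\ell+1+c\ell/\eps$, then $\kappa>3y$. Finally choose numbers $\Gamma$,
$P_0$, $P_1$ and an integer $B$, in this order, such that
\begin{gather*}
\Gamma>a^3,\qquad P_0+\kappa\le a(P_0-\kappa),\\
P_1-\kappa>a^2(P_0+\kappa),\qquad \eps By>a^2P_1 .
\end{gather*}
There are two \emph{control} items, $d$ and $x$. The other items are
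\emph{ordinary}. They form $B$ blocks, each block consists of $2\kappa-3y$
cells, and each cell consists of $2\ell+1$ items. For a bundle $S$, a cell $e$
and a block $\beta$, put
\[
n_e=|S\cap e|,\qquad z_\beta=\sum_{e\in\beta}(n_e-\ell)_+,\qquad
u_\beta=(\kappa-z_\beta)_+,\qquad U=\sum_\beta u_\beta .
\]
One may think of $u_\beta$ as the unused capacity of the agent in block $\beta$.
Define
\[
h^+(S)=\max_{\beta}\,\max_{e\in\beta}\,
\min\bigl\{(c-1)(n_e-\ell-1)_+,\ \eps u_\beta\bigr\},\qquad
h^-(S)=\Bigl(1-\frac1c\Bigr)\max_\beta u_\beta .
\]
Both take values in $[0,\kappa]$. Let $\psi(0)=0$, $\psi(1)=P_1$ and
$\psi(2)=P_1+P_0$. With brackets denoting indicators, the valuation is
\begin{align*}
v(S)={}&\Gamma\sum_e\min(n_e,\ell)+(B\kappa-U)
+[d\notin S]\,h^+(S)+[d\in S]\,h^-(S)\\
&+[x\in S]\,\eps\,(U-By)_+ +\psi\bigl(|S\cap\{d,x\}|\bigr).
\end{align*}

\begin{lemma} \label{le:v2}
The function $v$ is a monotone $a$-submodular valuation. The marginal value
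$v(j\mid S)$ of an ordinary item $j\notin S$ in cell $e$ of block $\beta$ is
\begin{enumerate}
\item[(i)] $\Gamma$, if $n_e<\ell$;
\item[(ii)] in $[1-2\eps,\,c]$, if $n_e\ge\ell$, $u_\beta>0$ and $d\notin S$;
\item[(iii)] in $[\frac1c-\eps,\,1]$, if $n_e\ge\ell$, $u_\beta>0$ and
$d\in S$;
\item[(iv)] $0$, if $n_e\ge\ell$ and $u_\beta=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $v(\emptyset)=0$. In case (i) only the first term of $v$ changes, and in
case (iv) no term changes. In cases (ii) and (iii), $u_\beta$ and $U$ fall by
$1$. Then $B\kappa-U$ rises by $1$, the term with $[x\in S]$ falls by an amount in
$[0,\eps]$, $h^+$ changes by an amount in $[-\eps,c-1]$, and $h^-$ falls by an
amount in $[0,1-\frac1c]$. This proves the list. As $S$ grows, the applicable
case can only move down the list. In each case, $a$ times the lower bound is at
least the upper bound of that case and of all subsequent ones.

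The marginal value of $d$ is within $\kappa$ of $P_1$ if $x\notin S$, and within
$\kappa$ of $P_0$ if $x\in S$. By the choice of $P_0<P_1$, it is positive and
cannot grow by a factor of more than $a$. The marginal value of $x$ is
$\eps(U-By)_+$ plus $P_1$ if $d\notin S$, or plus $P_0$ if $d\in S$. It is
positive and does not increase with $S$.
\end{proof}

\begin{theorem} \label{the:strong}
For all $a>1$ and $\delta>0$ there is an economy of two agents with a common
$a$-submodular valuation in which every strong $(r,s)$-local equilibrium
satisfies $rs\le(1+\delta)/a^2$.
\end{theorem}
\begin{proof}
Give both agents the valuation $v$. Consider a strong local equilibrium with
$rs>0$ and markup $C$. We may assume $C\le a^2$. Superscripts will indicate the
agent. An unallocated item has marginal value $0$ for both agents. If $i$ holds
$j$ and $k$ is the other agent, then \eqref{eq:out} and~\eqref{eq:sir} give
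\begin{equation} \label{eq:single}
v(j\mid S_k)\le a^2\,v(j\mid S_i-j).
\end{equation}

\emph{Cells.} Suppose that an agent holds fewer than $\ell$ items of a cell.
Every other item of the cell has marginal value $\Gamma$ for him, so the other
agent holds them all. There are at least $\ell+2$ of them, so each has marginal
value at most $c$ for its holder. This contradicts~\eqref{eq:single}. Hence each
agent holds $\ell$ or $\ell+1$ items of each cell, and
$z^1_\beta+z^2_\beta\le2\kappa-3y$ for every block. In every block, then, some
agent has $u_\beta>0$ and so has positive marginal values. It follows that all
items are allocated. Each cell has a unique \emph{owner}, who holds $\ell+1$ of
its items, and $z^i_\beta$ is the number of cells of $\beta$ owned by $i$.

\emph{Blocks.} If $z^i_\beta>\kappa$, an item that $i$ holds in one of his cells
of $\beta$ has marginal value $0$ for him and positive marginal value for the
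other agent. This again contradicts~\eqref{eq:single}. So for every block
\[
\kappa-3y\le z^i_\beta\le\kappa\quad(i=1,2),\qquad u^1_\beta+u^2_\beta=3y .
\]

\emph{Control items.} Say that agent $2$ holds $d$. If he also held $x$, we would
have $v(d\mid S_1)\ge P_1-\kappa$ and $v(d\mid S_2-d)\le P_0+\kappa$, contrary
to~\eqref{eq:single}. So agent $1$ holds $x$. Suppose that $u^1_\beta\le y$ for
all $\beta$. Then $U^1\le By$ and $U^2\ge2By$. Hence $v(x\mid S_1-x)=P_1$ and
$v(x\mid S_2)\ge\eps By$, contrary to~\eqref{eq:single}. We can therefore fix a
block $\beta$ with $u^1_\beta>y$.

\emph{The first factor $a$.} Let $e$ be a cell of $\beta$ owned by agent $2$, and
let $A=e\cap S_2$. Adding $A$ to $S_1$ lowers $u_\beta$ by $\ell+1$ and leaves it
at least $c\ell/\eps$. It raises $h^+$ from $0$ to $(c-1)\ell$. Thus
\[
p(A)\ge v(A\mid S_1)\ge(1-\eps)(\ell+1)+(c-1)\ell\ge(c-\eps)\ell ,
\]
and some item of $A$ costs at least $(c-\eps)\frac{\ell}{\ell+1}$.

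\emph{The second factor $a$.} Let $T$ contain one such item from each cell of
$\beta$ owned by agent $2$, so $\kappa-3y\le|T|\le\kappa$. Removing $T$ from
$S_2$ raises $u_\beta$ to $\kappa$. The term $B\kappa-U$ falls by $|T|$, while
$h^-$ goes from at most $3y$ to $(1-\frac1c)\kappa$. No other term changes. So
$v(T\mid S_2-T)\le\kappa/c+3y$, and~\eqref{eq:sir} yields
\[
C\ge(c-\eps)\,\frac{\ell}{\ell+1}\cdot\frac{\kappa-3y}{\kappa/c+3y}.
\]
Take $c$ close to $a$, then $\eps$ small and $\ell$ large, and then $\kappa$
large compared with $y$. The right side then exceeds $a^2/(1+\delta)$.
\end{proof}

\section{Local optima} \label{sec:optima}
Lehmann~\cite{Leh} asked whether the factor $1+a^2$ in Theorem~\ref{the:known}
can be lowered. He also asked whether it improves when many agents hold nonempty
bundles, or when the allocation is stable under all bilateral trades. Two short
examples deal with these questions. Both use the fact that a sum of
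$a$-submodular valuations is $a$-submodular.

\begin{example} \label{ex:tight}
There are two disjoint sets $X_1,X_2$ of $N\ge2$ items each. Let
$\phi(0)=\chi(0)=0$. The first $N-1$ increments of $\phi$ are $1$, the next is
$a$, and all others are $0$. The first increment of $\chi$ is $a$ and all others
are $a^2$. For $i=1,2$ let $v_i(S)=\phi(|S|)+\chi(|S-X_i|)$.
\end{example}
Give $X_i$ to agent $i$. Each item has marginal value $a$ both for its holder and
for the other agent, so this is a local optimum. It is worth $N-1+a$ to each
agent. Exchanging the two bundles adds $a+a^2(N-1)$ to each agent's value. The
ratio of the two social values tends to $1+a^2$ as $N$ grows, so that factor is
exact. Disjoint copies of the economy give the same ratio with arbitrarily many
agents, all holding nonempty bundles.

\begin{example} \label{ex:coalition}
Let $2\le k<N$. There are $N+1$ agents and one item $(i,l)$ for each ordered pair
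of distinct agents. Let $X_i$ be the set of items $(i,l)$, and $Y_i$ the set of
items $(l,i)$. Let $\phi(0)=\chi(0)=0$. The first $N-k$ increments of $\phi$ are
$1$ and the last $k$ are $a$. The first $k$ increments of $\chi$ are $a$ and the
others are $a^2$. Let $v_i(S)=\phi(|S\cap X_i|)+\chi(|S\cap Y_i|)$.
\end{example}
Give $X_i$ to agent $i$, and let a coalition of at most $k$ agents redistribute
its items. An item $(i,l)$ with $l$ outside the coalition is useless to all
members except $i$, so it may as well stay with him. Each remaining item $(i,l)$
of the coalition then adds exactly $a$ if it goes to $i$ or to $l$, and nothing
otherwise. So the coalition cannot increase its total value. Yet each agent has
value $N-k+ak$, whereas $v_i(Y_i)\ge a^2(N-k)$ and the sets $Y_i$ are disjoint.
Letting $N$ grow, we see that stability under all trades among a fixed number of
agents cannot guarantee a factor below $a^2$.

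\section{Summary and open questions} \label{sec:open}
For every $a>1$, the largest product $rs$ that can be guaranteed in all
$a$-submodular economies is $1/a$ for local equilibria and $1/a^2$ for strong
local equilibria. The gap between the qualities produced by greedy allocation and
by bilateral trading is therefore matched by a gap between the two equilibrium
notions themselves.

Several questions remain. Theorem~\ref{the:main} needs many agents. What is the
best guarantee for two agents, or for any fixed number of them? How many items
are needed to come within a factor $1+\delta$ of the bound $1/a$? Our large
economies have many agents but only one copy of each item. How does the guarantee
improve if each item comes in many copies and no agent wants more than one of
them?

\section{Conclusion: efficiency and prices} \label{sec:conclusion}
In the exact theory, supporting prices and efficiency are two aspects of one
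fact: a Walrasian equilibrium exists precisely when the integrality gap is
$1$~\cite{BM}. For local equilibria one direction survives approximation, since
high quality implies high social value. The other direction does not. An economy
can have an integrality gap arbitrarily close to $1$ and still require
essentially the largest markup that its degree of complementarity can ever
require. The reason is that prices must deter every purchase an agent might make,
although he would make only one of them. A gain that is negligible for social
welfare can thus determine the prices of a great many items.

\appendix

\section{Properties of the main valuation} \label{sec:technical}
We return to the notation of Sections~\ref{sec:rows}--\ref{sec:main}.

\begin{proof}[Proof of Lemma~\ref{le:v}]
Since $0<\mu\le1$, \eqref{eq:range} and~\eqref{eq:v} give
\[
g(\lambda(S))+cH\le v(S)\le g(\lambda(S))+2cH\qquad(S\ne\emptyset).
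\]
This proves the first part of~\eqref{eq:vbounds}. The function $g$ is increasing
and concave with $g(0)=0$, so for nonempty $S$ and $T$
\[
v(S\cup T)\le g(\lambda(S))+g(\lambda(T))+2cH\le v(S)+v(T).
\]
Thus $v$ is subadditive.

Now add one item $j$ to a bundle $S$, and let $\sigma=\lambda(S)$. In each score
of Definition~\ref{def:bonus}, the covered measure rises by $0$ or $1/m$. The
charge for the challenge rises by at most $wL/m$. The charge for the reply falls
by at most $wK\max|\theta'|/m$. The challenges and the permitted replies do not
depend on $S$, so the same bounds pass to the minimum of the maxima:
\[
-O(w)\le m\bigl(h(S+j)-h(S)\bigr)\le1+O(w).
\]
We have $|\mu'|\le n$, $1/m\le w$ and $0\le h\le 2Lw$. For $S\neq\emptyset$ it
follows from~\eqref{eq:v} that
\[
m\,v(j\mid S)=\mu(\sigma)\Bigl(1+(c-1)\,m\bigl(h(S+j)-h(S)\bigr)\Bigr)
\pm O(w).
\]
As $\mu(\sigma)\ge(1+n)^{-\eps}$, for small $w$ this gives
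\[
(1-\eps)\,\mu(\sigma)\le m\,v(j\mid S)\le(1+\eps)\,c\,\mu(\sigma)
\qquad(S\neq\emptyset).
\]
For $S=\emptyset$ the marginal value contains the additional positive term $cH$,
so the lower bound still holds. This proves the second part
of~\eqref{eq:vbounds}, and monotonicity.

Finally, let $S$ be a proper subset of $T$ and let $j\notin T$. Then $T$ is
nonempty, and
\[
m\,v(j\mid T)\le(1+\eps)\,c\,\mu(\lambda(T))\le a\,(1-\eps)\,\mu(\lambda(S))
\le a\,m\,v(j\mid S).
\]
So $v$ is $a$-submodular.
\end{proof}

\end{document}
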